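# Convex Optimization Procedure for Clustering: A Proof by Copying Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhu, Xu, Leng and Yan that sum-of-norms (SON) clustering recovers two well separated cubes. It covers their whole range of the regularization parameter and their formula for the optimal solution. The idea is to overwrite all rows of the solution that belong to one cluster with a single one of those rows. Averaged over the choice of that row, this cannot increase the objective, so the rows were equal already. What remains is to check that the gradient of a function of two vectors vanishes. The proof uses no lifting, subgradients or dual certificate.

## 1 Introduction

A clustering method should put nearby observations in one group and keep distant groups apart. When the method is defined by a convex program, its output is usually analyzed by proposing a solution and certifying it with dual variables. This note shows that for SON a direct comparison of objective values is enough.

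### 1.1 The SON Procedure

Let $\mathbf A\in\mathbb R^{n\times p}$ be a data matrix with rows $\mathbf a_1,\dots,\mathbf a_n$, and let $\alpha>0$. The SON procedure of Pelckmans et al. [11], Lindsten et al. [7] and Hocking et al. [4] returns

$$\hat{\mathbf X}=\arg\min_{\mathbf X\in\mathbb R^{n\times p}}F(\mathbf X),\qquad F(\mathbf X)=\sum_{i=1}^n\|\mathbf a_i-\mathbf x_i\|^2+\alpha\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|, \tag{1}$$

where $\mathbf x_i$ is the $i$th row of $\mathbf X$. The minimizer exists and is unique, because $F$ is continuous, coercive and strictly convex. SON *recovers the cluster membership* if two rows of $\hat{\mathbf X}$ are equal exactly when the corresponding samples come from the same cluster.

Zhu et al. [13] proved the first recovery guarantee, for samples lying in two cubes. Our contribution is a simpler proof of it, based on the single identity (3) below. The guarantee and its threshold are not new.

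**Related Work:** The proof in [13] lifts (1) to the space of pairwise differences and builds a dual solution there, using the extreme points of a polytope. Panahi et al. [10] extended the result to any number of clusters, and Sun et al. [12] added weights. They solve a reduced problem for the cluster centroids and extend its solution to (1) by explicit subgradients. Jiang et al. [5] combine such subgradients with a characterization of clusters due to Chiquet et al. [2], and Dunlap and Mourrat [3] develop that theory for general measures. These explicit certificates give the simplest earlier proofs we know, and Section 4 compares them with ours. The statement of our Lemma 1 is contained in [5] and [3], and our Step 3 is the two-cluster case of the centroid problem of [10, 12].

Comparing objective values also has precedents. Nguyen and Mamitsuka [9] swap two rows of $\hat{\mathbf X}$ to show that SON clusters are convex, and the four-term expansion in our Step 1 appears in their argument. Ma and Huang [8] analyze concave fusion penalties by comparing a candidate with its within-group average. Copying one member of a group onto the others is in the spirit of Zykov symmetrization [14], and using a uniformly chosen member as a center is familiar from the analysis of k-means++ [1]. We do not know of an earlier proof of SON recovery by copying.

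**Notation:** Matrices and vectors are in boldface, and sets are in blackboard bold. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. A sum over $\{i,j\}\subseteq\mathbb I$ runs over unordered pairs of distinct elements of $\mathbb I$.

## 2 Main Result

This section recalls the setting and the theorem of [13].

### 2.1 Preliminaries

For $k=1,2$, consider the cube

$$\mathbb C^k=\prod_{l=1}^p[\mu_{kl}-\sigma_{kl},\ \mu_{kl}+\sigma_{kl}].$$

Its vector of edge lengths is $\mathbf s_k=2(\sigma_{k1},\dots,\sigma_{kp})$, so its diameter is $\|\mathbf s_k\|$. Every row of $\mathbf A$ lies in one of the two cubes. Put $\mathbb I_k=\{i:\mathbf a_i\in\mathbb C^k\}$ and $n_k=|\mathbb I_k|\ge1$.

**Definition 1.** *The **distance** and the **weighted size** of the cubes are*

$$d_{1,2}=\inf_{\mathbf y\in\mathbb C^1,\ \mathbf z\in\mathbb C^2}\|\mathbf y-\mathbf z\|,\qquad w_{1,2}=\max_{k=1,2}\left(\frac{2(n-n_k)(n_k-1)}{n_k^2}+1\right)\|\mathbf s_k\|.$$

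**Definition 2.** *The **cluster means** and their **difference** are*

$$\mathbf c_k=\frac1{n_k}\sum_{i\in\mathbb I_k}\mathbf a_i,\qquad \boldsymbol\delta=\mathbf c_1-\mathbf c_2.$$

Equivalently, $\boldsymbol\delta$ is the average of the $n_1n_2$ vectors $\mathbf a_i-\mathbf a_j$ with $i\in\mathbb I_1$ and $j\in\mathbb I_2$. In [13] it is written $\mathfrak M(\mathfrak D_2(\mathbf A^1,\mathbf A^2))$.

### 2.2 Theoretical Guarantees

**Theorem 1 (Zhu, Xu, Leng and Yan [13]).** *Let the rows of $\mathbf A$ be arbitrary points of the two cubes as above, and let $\mathbf A$ be column centered, that is, $\sum_i\mathbf a_i=\mathbf 0$. Whenever $w_{1,2}<\frac n2\alpha<d_{1,2}$:*

1. *SON recovers the cluster membership of $\mathbf A$;*

2. *the rows of the optimal solution of (1) are*

$$\hat{\mathbf x}_i=\begin{cases}\dfrac{n_2}{n}\left(1-\dfrac{n\alpha}{2\|\boldsymbol\delta\|}\right)\boldsymbol\delta,& i\in\mathbb I_1,\\[3mm] -\dfrac{n_1}{n}\left(1-\dfrac{n\alpha}{2\|\boldsymbol\delta\|}\right)\boldsymbol\delta,& i\in\mathbb I_2.\end{cases} \tag{2}$$

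The two bounds on $\alpha$ have separate roles. The lower bound makes the rows within each cluster equal, and the upper bound keeps the two resulting rows distinct. Centering enters only in the last line of the proof. Without it, recovery still holds and the two rows are given by (4).

## 3 Proof

Step 1 shows that a tight group of samples is fused, whatever the other samples are. Step 2 applies this to the cubes, and Step 3 computes the two common rows.

**Step 1: Copying a row.**

**Lemma 1.** *Let $\mathbb I$ be a set of $m$ indices with $\|\mathbf a_i-\mathbf a_j\|\le m\alpha/2$ for all $i,j\in\mathbb I$. Then the rows of $\hat{\mathbf X}$ indexed by $\mathbb I$ are equal.*

*Proof.* Write $\mathbf X=\hat{\mathbf X}$. For $j\in\mathbb I$, let $\mathbf X^j$ be obtained from $\mathbf X$ by overwriting every row indexed by $\mathbb I$ with $\mathbf x_j$. This removes the penalty inside $\mathbb I$, so

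$$\begin{aligned}F(\mathbf X^j)-F(\mathbf X)={}&\sum_{i\in\mathbb I}\big(\|\mathbf a_i-\mathbf x_j\|^2-\|\mathbf a_i-\mathbf x_i\|^2\big)\\&+\alpha\sum_{i\in\mathbb I,\ l\notin\mathbb I}\big(\|\mathbf x_j-\mathbf x_l\|-\|\mathbf x_i-\mathbf x_l\|\big)-\alpha\sum_{\{i,l\}\subseteq\mathbb I}\|\mathbf x_i-\mathbf x_l\|.\end{aligned}$$

Add these equations over $j\in\mathbb I$. The second sum cancels, since its terms are antisymmetric in $i$ and $j$. In the first sum, expanding the squares shows that the terms $(i,j)$ and $(j,i)$ add up to $2\langle\mathbf a_i-\mathbf a_j,\mathbf x_i-\mathbf x_j\rangle$. Hence

$$\sum_{j\in\mathbb I}\big(F(\mathbf X^j)-F(\mathbf X)\big)=\sum_{\{i,j\}\subseteq\mathbb I}\Big(2\langle\mathbf a_i-\mathbf a_j,\mathbf x_i-\mathbf x_j\rangle-m\alpha\|\mathbf x_i-\mathbf x_j\|\Big). \tag{3}$$

By the Cauchy–Schwarz inequality, the right side is at most $0$. So $F(\mathbf X^j)\le F(\mathbf X)$ for some $j$, and uniqueness of the minimizer gives $\mathbf X=\mathbf X^j$. $\square$

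**Step 2: Each cluster is fused.** There is nothing to show if $n_k=1$. If $n_k\ge2$, then $2(n_k-1)\ge n_k$, so Definition 1 gives $w_{1,2}\ge\frac n{n_k}\|\mathbf s_k\|$. Thus for $i,j\in\mathbb I_k$,

$$\|\mathbf a_i-\mathbf a_j\|\le\|\mathbf s_k\|\le\frac{n_k}{n}\,w_{1,2}<\frac{n_k\alpha}2 .$$

By Lemma 1, $\hat{\mathbf X}$ has one common row on $\mathbb I_1$ and one on $\mathbb I_2$.

**Step 3: The two common rows.** These two rows must minimize the restriction of $F$ to such matrices, which is the strictly convex function

$$G(\mathbf y,\mathbf z)=\sum_{i\in\mathbb I_1}\|\mathbf a_i-\mathbf y\|^2+\sum_{i\in\mathbb I_2}\|\mathbf a_i-\mathbf z\|^2+\alpha n_1n_2\|\mathbf y-\mathbf z\|.$$

Cubes are convex, so $\mathbf c_k\in\mathbb C^k$ and $\|\boldsymbol\delta\|\ge d_{1,2}>n\alpha/2$. Put $\mathbf u=\boldsymbol\delta/\|\boldsymbol\delta\|$ and

$$\mathbf y=\mathbf c_1-\frac{n_2\alpha}{2}\,\mathbf u,\qquad \mathbf z=\mathbf c_2+\frac{n_1\alpha}{2}\,\mathbf u. \tag{4}$$

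Then $\mathbf y-\mathbf z=(\|\boldsymbol\delta\|-n\alpha/2)\,\mathbf u$ is a positive multiple of $\mathbf u$. So $G$ is differentiable at this point, with

$$\nabla_{\mathbf y}G=2n_1(\mathbf y-\mathbf c_1)+\alpha n_1n_2\mathbf u=\mathbf 0,\qquad \nabla_{\mathbf z}G=2n_2(\mathbf z-\mathbf c_2)-\alpha n_1n_2\mathbf u=\mathbf 0 .$$

Therefore (4) is the unique minimizer of $G$. Since $\mathbf y\ne\mathbf z$, part 1 follows. Finally, centering means $n_1\mathbf c_1+n_2\mathbf c_2=\mathbf 0$, so $\mathbf c_1=\frac{n_2}n\boldsymbol\delta$ and $\mathbf c_2=-\frac{n_1}n\boldsymbol\delta$, which turns (4) into (2). This proves Theorem 1. $\square$

## 4 Comparison with Certificate Proofs

In the normalization of (1), the arguments of [5, 10, 12] have the following parts:

1. Derive the subdifferential optimality conditions of the nonsmooth problem (1).
2. Analyze the reduced problem for the centroids.
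3. Define a multiplier for every pair of samples. It is $2(\mathbf a_i-\mathbf a_j)/(n_k\alpha)$ inside cluster $k$, and it comes from the reduced problem otherwise.
4. Check that each multiplier is a subgradient of the norm at the required point.
5. Check the $n$ stationarity equations.

Our proof keeps part 2, as Step 3, and replaces the other four with (3) and the Cauchy–Schwarz inequality. That inequality is the counterpart of the norm bound in part 4, which is why the thresholds agree. The certificate method does reach further in other directions, such as unequal weights [12] and necessary conditions [2, 3].

A certificate proof also shortens when it is written for two clusters only, but it still has to construct and verify the multipliers. Copying needs no such objects. It proves fusion before anything is known about the value of the solution, and the influence of the other samples cancels by symmetry. Even convexity is used in Step 1 only to make the minimizer unique. With a strict inequality it can be dropped, as follows.

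**Proposition 1.** *Let $\mathbb S\subseteq\mathbb R^p$ be any set. Let $\rho:\mathbb S\times\mathbb S\to\mathbb R$ be symmetric, with $\rho(\mathbf x,\mathbf x)=0$ and $\rho(\mathbf x,\mathbf y)\ge\|\mathbf x-\mathbf y\|$. Suppose that $|\mathbb I|=m$ and $\|\mathbf a_i-\mathbf a_j\|<m\alpha/2$ for all $i,j\in\mathbb I$. Then every global minimizer of*

$$\sum_{i}\|\mathbf a_i-\mathbf x_i\|^2+\alpha\sum_{i<j}\rho(\mathbf x_i,\mathbf x_j)\qquad\text{over }\mathbf x_1,\dots,\mathbf x_n\in\mathbb S$$

*has equal rows on $\mathbb I$.*

*Proof.* Copying preserves feasibility, and the derivation of (3) is unchanged with $\rho$ as the penalty. At a global minimizer the left side of (3) is nonnegative. Each term on the right is zero if $\mathbf x_i=\mathbf x_j$ and negative otherwise. $\square$

For example, $\mathbb S$ may be a lattice or the data set itself. There, stationarity does not certify optimality and an average of rows need not be feasible, yet the proof is the same. We include the proposition only to show how little Step 1 uses. For recovery results on other nonconvex fusion criteria, see Ma and Huang [8] and Koo and Molstad [6].

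## 5 Conclusion

The two-cube theorem of [13] follows from one observation. When a row is copied across a tight cluster, the penalty saved inside the cluster pays on average for the added squared error, while the penalty to all other samples is unchanged on average. This reduces SON to a problem in two vectors, and one gradient computation then gives both the recovery statement and the formula for the solution.
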